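# Distribution-Independent SQ-Learning Has No Tractable Margin Characterization Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak learning from statistical queries under a fixed distribution, and distribution-independent weak learning from correlational queries, are both characterized by margin optimization problems that can be solved in time polynomial in the size of the sign-matrix. Kallweit and Simon asked for a combinatorial parameter or a margin problem that characterizes distribution-independent SQ-learning. We show that, even up to polynomials and logarithmic factors, no such parameter is computable in polynomial time unless P = NP, and none has short certificates for being small unless NP = coNP. Under the randomized Exponential Time Hypothesis, every efficiently computable upper bound on the SQ-complexity is exponentially loose on some classes, and margin complexity is essentially the best one. Unconditionally, no characterizing parameter is witnessed by small sub-matrices. A margin characterization does exist, up to logarithmic factors, if an adversary moves before the arrangement is chosen.

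## 1 Introduction

A finite concept class is a sign-matrix whose rows are the instances and whose columns are the concepts. One would like to read off from this matrix how hard the class is to learn. For several models this is possible, and the answer is geometric: the class is easy if and only if it has a linear arrangement with a large margin. The best arrangement can be found by semi-definite programming, and it serves as a short proof of learnability.

The statistical query (SQ) model of Kearns (1998) has two variants of this kind. Under a fixed distribution, weak learning is governed by the SQ-dimension of Blum et al. (1994). Under an unknown distribution, weak learning from correlational queries is governed by the CSQ-dimension of Feldman (2008). Kallweit and Simon (2011) related the former to average margin complexity and the latter to margin complexity. Between the two lies the standard model, with general queries and an unknown distribution. They asked whether this level, too, is characterized by a combinatorial parameter or by a variant of margin optimization.

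Feldman (2017) characterized it, up to polynomials and the logarithm of the domain size, by a statistical dimension that involves a worst-case choice of a reference distribution. He also showed that the SQ-dimension under the hardest distribution is not a characterization. Patel (2026) ruled out dimension complexity. These results leave open whether a better notion of arrangement, or any efficient test, recognizes the SQ-learnable classes. In this paper we show that, under standard complexity assumptions, there is none.

Let $\mathrm{SQC}(A)$ be the smallest $d$ such that $A$ is weakly learnable, under every distribution, from $d$ queries of tolerance $1/d$. Running times are measured in the size of the explicitly given matrix. Our results are the following (see Section 2 for the definitions).

- In Section 5.1, we show that for every constant $t$ it is NP-hard, given $A$ and $d$, to distinguish
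$$\mathrm{SQC}(A)\le d\qquad\text{from}\qquad A\text{ contains a Hadamard matrix of order at least }d^t\ .$$
Hence no parameter lying between the SQ-dimension and $\mathrm{SQC}$ can be approximated within a polynomial in polynomial time, unless P = NP. Unless NP = coNP, SQ-learnability is not polynomially equivalent to the existence of any efficiently checkable representation.

- In Section 5.2, we determine how good an efficient estimate can be. Assume the randomized Exponential Time Hypothesis. Then, for an absolute constant $c>0$ and every $\varepsilon>0$, no polynomial-time algorithm distinguishes the $(N\times N)$-matrices with
$$\mathrm{SQC}(A)\le(\log N)^{1+\varepsilon}$$
from those containing a Hadamard matrix of order at least $N^c$. The exponent $1$ is optimal, because margin complexity makes the distinction when $\mathrm{SQC}(A)=o(\log N/\log\log N)$.

- In Section 6, we show without assumptions that $\mathrm{SQC}(A)\ge N^{1/16}/2$ is possible although all $(N^{1/4}\times N^{1/4})$-sub-matrices have constant margin complexity. This excludes parameters that, like the SQ-dimension, are witnessed by few rows and columns.

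- In Section 7, we restate Feldman's characterization in terms of arrangements. This gives a parameter $\mathrm{omc}(A)=\sup_p\mathrm{omc}_p(A)$, where each $\mathrm{omc}_p(A)$ comes from a semi-definite program, such that every $(m\times n)$-sign-matrix satisfies
$$\mathrm{omc}(A)\le5\cdot\mathrm{SQC}(A)^{1.5}\quad\text{and}\quad\mathrm{SQC}(A)=O\big(\mathrm{omc}(A)^6\log^3(2mn)\big)\ .$$
By Section 5, the optimization over $p$ is NP-hard.

The complexity of computing learning-theoretic parameters has been studied for the VC-dimension and the Littlestone dimension (Papadimitriou and Yannakakis, 1996; Manurangsi and Rubinstein, 2017). We are not aware of earlier results of this kind for the parameters considered here. Our reduction uses the consistency graph of Feige et al. (1996) and amplification by dispersers as in Zuckerman (2007). Reductions of sub-exponential size are used in a similar way by Aaronson et al. (2014) and by Manurangsi and Rubinstein. The new step is to mask a Hadamard matrix by the consistency graph and to derive a learning algorithm from the unsatisfiability of the formula.

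## 2 Definitions, Notations, and Facts

Throughout, $A\in\{-1,1\}^{m\times n}$, $[m]=\{1,\dots,m\}$, $\log$ is the binary logarithm, and $\lambda(A)=\log(2mn)$. For a probability vector $p$, let $\langle x,x'\rangle_p=\sum_ip_ix_ix'_i$.

**SQ-Complexity:** Let $Z=[m]\times\{-1,1\}$. A probability vector $p$ and a column $j$ define the distribution $D_{p,j}$ of $(i,A_{i,j})$, where $i$ is drawn from $p$. By $W_p$ we denote the distribution of $(i,y)$, where $i$ is drawn from $p$ and $y$ is an independent uniform sign.

A *query* is a function $\phi:Z\to[-1,1]$. An answer of *tolerance* $\tau$ is any number within $\tau$ of $\mathbb E_{D_{p,j}}\phi$. The *SQ-complexity* $\mathrm{SQC}(A)$ is the least integer $d\ge1$ for which there is a deterministic learner with the following property. It asks at most $d$ adaptive queries and then outputs some $h\in[-1,1]^m$. For all $p$, all $j$, and all answers of tolerance $1/d$, the output satisfies $\langle h,A_j\rangle_p\ge1/d$. The learner knows $A$, but neither $p$ nor $j$.

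**Margin Complexity, SQ- and CSQ-Dimension:** An *arrangement* consists of vectors $u_i,v_j$ of Euclidean norm at most $1$. The *margin complexity* $\mathrm{mc}(A)$ is the reciprocal of the largest possible value of $\min_{i,j}A_{i,j}\langle u_i,v_j\rangle$. It can be approximated within any constant factor in polynomial time (Linial et al., 2007).

$\mathrm{SQdim}(A)$ is the largest $d$ such that, for some $p$, there are $d$ columns whose pairwise inner products $\langle\cdot,\cdot\rangle_p$ are at most $1/d$ in absolute value. $\mathrm{CSQdim}(A)$ is the least $d$ for which there are $h_1,\dots,h_d\in[-1,1]^m$ with $\max_k|\langle h_k,A_j\rangle_p|\ge1/d$ for all $p$ and $j$. Kallweit and Simon (2011, Lemmas 11 and 12) proved
$$\mathrm{mc}(A)\le\mathrm{CSQdim}(A)^{1.5}\quad\text{and}\quad\mathrm{CSQdim}(A)\le\lceil32\ln(4mn)\cdot\mathrm{mc}(A)^2\rceil\ .\tag{1}$$
If $A$ contains a Hadamard matrix of order $M$, then $\mathrm{SQdim}(A)\ge M$ and, by their Corollary 4, $\mathrm{mc}(A)\ge\sqrt M$.

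**Parameters:** A *parameter* $\mu$ assigns a real number $\mu(A)\ge1$ to every sign-matrix. We write $\mu\preceq\nu$ if there is a polynomial $P$ with non-negative integer coefficients such that $\mu(A)\le P(\nu(A),\lambda(A))$ for all $A$. We say that $\mu$

- *characterizes SQ-learning* if $\mathrm{SQC}\preceq\mu\preceq\mathrm{SQC}$;
- is *intermediate* if $\mathrm{SQdim}\preceq\mu\preceq\mathrm{SQC}$;
- is *tractable* if some polynomial-time algorithm, given $A$ and an integer $B$, accepts when $\mu(A)\le B$ and rejects when $\mu(A)>2B$;
- is *certifiable* if some non-deterministic polynomial-time algorithm does so.

Margin complexity is tractable. Certifiability is a much weaker demand. It holds for the reciprocal of any margin-type objective, convex or not, provided that a near-optimal arrangement can be written down and evaluated in polynomial time.

**Facts from Complexity Theory:** A 3-CNF formula with $s$ clauses is *$\delta$-unsatisfiable* if every assignment violates at least $\delta s$ clauses. We use two known theorems and one hypothesis.

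*PCP Theorem* (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). There are a constant $\delta>0$ and a polynomial-time map from 3-CNF formulas with $s_0$ clauses to 3-CNF formulas with $s\le s_0(\log s_0)^{O(1)}$ clauses which preserves satisfiability and sends unsatisfiable formulas to $\delta$-unsatisfiable ones. We fix this $\delta$. By repeating all clauses, we may assume that $s$ exceeds any given constant.

*Extractors of linear degree* (Zuckerman, 2007). For all constants $\rho,\eta\in(0,1)$ and all large $k$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^k\times[\ell]\to\{0,1\}^{k'}$ with $\ell=O(k)$ and $k'\ge\rho k/2$ such that the following holds. If $a$ is uniform on a set of at least $2^{\rho k}$ strings and $e$ is independent and uniform on $[\ell]$, then $\mathrm{Ext}(a,e)$ is within total variation distance $\eta$ of uniform.

*Randomized Exponential Time Hypothesis* (rETH). For some $\kappa>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\kappa v})$. By the sparsification lemma of Impagliazzo et al. (2001), this also excludes time $2^{o(s_0)}$ for formulas with $s_0$ clauses.

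## 3 SQ-Complexity and Related Parameters

We start with the standard lower bound argument (Blum et al., 1994; Szörényi, 2009), in which the learner is run on random labels.

**Lemma 1** *Let $d=\mathrm{SQC}(A)$. For every $p$ there are queries $\phi_1,\dots,\phi_{d+1}$ such that, for all $p'$ and $j$,*
$$\max_k\big|\mathbb E_{D_{p',j}}\phi_k-\mathbb E_{W_p}\phi_k\big|\ge1/d\ .$$

**Proof:** Answer each query of the learner by its expectation under $W_p$. Let $\phi_1,\dots,\phi_d$ be the queries asked, padded with zero functions if necessary, and let $h$ be the output. Put $\phi_{d+1}(i,y)=yh_i$, so that $\mathbb E_{W_p}\phi_{d+1}=0$. If the first $d$ differences are smaller than $1/d$, then all answers were legal for $D_{p',j}$. In this case $\mathbb E_{D_{p',j}}\phi_{d+1}=\langle h,A_j\rangle_{p'}\ge1/d$. ■

**Lemma 2** *Let $d=\mathrm{SQC}(A)$. Then*
$$\mathrm{SQdim}(A)<4d^3\ ,\qquad d\le3\lceil32\ln(4mn)\cdot\mathrm{mc}(A)^2\rceil\ ,\qquad\mathrm{mc}(A)\le(d+1)^{1.5d}\ .\tag{2}$$

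**Proof:** Let $p$ and the set $J$ of columns witness the SQ-dimension. Apply Lemma 1 with $p'=p$. The $k$-th difference equals $\langle g_k,A_j\rangle_p$, where $g_k(i)=(\phi_k(i,1)-\phi_k(i,-1))/2\in[-1,1]$. The Gram matrix of the columns in $J$ has absolute row sums below $2$. Hence $\sum_{j\in J}\langle g_k,A_j\rangle_p^2<2$ for each $k$. Summing over $k$ gives $|J|/d^2<2(d+1)\le4d$.

Let $h_1,\dots,h_C$ witness $C=\mathrm{CSQdim}(A)$. Ask the queries $y\,h_k(i)$ with tolerance $1/(3C)$. Some answer has absolute value at least $2/(3C)$. The corresponding $h_k$, multiplied by the sign of that answer, has correlation at least $1/(3C)$ with the target. Thus $d\le3C$, and (1) gives the second inequality.

Finally, the oracle may round its answers to the grid $\{-1,-1+2/d,\dots,1\}$. Then the learner has at most $(d+1)^d$ possible outputs. They witness $\mathrm{CSQdim}(A)\le(d+1)^d$, and (1) gives the third inequality. ■

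By the first inequality, every parameter that characterizes SQ-learning is intermediate. So are the SQ-dimension and the parameters that Kallweit and Simon showed to be polynomially related to it. These are the average margin complexity and the Forster bound under the worst product distribution, and the largest Forster bound of a sub-matrix.

## 4 The Masking Trick

Let $F$ be a 3-CNF formula with clauses $C_1,\dots,C_s$. It has at most $3s$ variables and hence at most $6s$ literals. A *local solution* of a clause is a satisfying assignment to its variables, which we regard as a set of literals. For each clause we list all local solutions, repeating some if necessary so that the list has length $7$.

**Dispersers:** Let $M=2^k$. Suppose that every *index* $a\in[M]$ is given a sequence $\Gamma(a)\in[s]^\ell$ of clauses. We say that $a$ *avoids* $T\subseteq[s]$ if no member of $\Gamma(a)$ lies in $T$. We call $\Gamma$ a *$K$-disperser* if every $T$ with $|T|\ge\delta s/2$ is avoided by at most $K$ indices.

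**The Matrix:** A *view* $x$ consists of an index $a(x)\in[M]$ and, for each of the $\ell$ positions in $\Gamma(a(x))$, one of the seven listed local solutions of that clause. Let $\mathrm{lit}(x)$ be the union of these local solutions. It may contain complementary literals. The number of views is
$$N=M\cdot7^\ell\ .$$
Two views $x,x'$ *conflict* if the negation of some literal of $\mathrm{lit}(x)$ belongs to $\mathrm{lit}(x')$. Let $H$ be the Sylvester–Hadamard matrix of order $M$. We define the $(N\times N)$-matrix $A=A(F,\Gamma)$ by
$$A_{x,x'}=\begin{cases}-1&\text{if $x$ and $x'$ conflict,}\\ H_{a(x),a(x')}&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 3** *If $F$ is satisfiable, then $H$ is a sub-matrix of $A(F,\Gamma)$.*

**Proof:** Fix a satisfying assignment. For each index choose a view all of whose local solutions agree with it. There is no conflict among these $M$ views. ■

In the other direction we must control all distributions on the rows, and these need not come from any single assignment. For a set $L$ of literals, let
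$$L^*=\{\sigma:\neg\sigma\notin L\}$$
be the set of literals compatible with $L$. Let $T(L)\subseteq[s]$ be the set of clauses that have no local solution contained in $L$.

**Lemma 4** *If $F$ is $\delta$-unsatisfiable, then $|T(L)|+|T(L^*)|\ge\delta s$ for every set $L$ of literals.*

**Proof:** Define an assignment as follows. If exactly one of the two literals of a variable lies in $L$, make this literal true. Set the remaining variables arbitrarily.

Consider a clause outside $T(L)\cup T(L^*)$. Each of its variables has a literal in $L$. None of them has both literals in $L$, since it would then have no literal in $L^*$. Therefore a local solution contained in $L$ agrees with our assignment, and the clause is satisfied. So $T(L)\cup T(L^*)$ contains all violated clauses, of which there are at least $\delta s$. ■

**Theorem 5** *Let $F$ be $\delta$-unsatisfiable, let $\Gamma$ be a $K$-disperser, and let $\tau>0$. There is a deterministic learner for $A(F,\Gamma)$ that asks at most $6s+K$ queries of tolerance $\tau$ in two rounds and, under every distribution, outputs a Boolean hypothesis of error at most $(12s+K+2)\tau$. In particular,*
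$$\mathrm{SQC}(A(F,\Gamma))\le48s+4K+8\ .\tag{4}$$

**Proof:** Let $x^*$ be the target column, let $b^*=a(x^*)$, and let $(x,y)$ be a random labeled example.

The first round is that of Kearns' algorithm for conjunctions. For every literal $\sigma$, the learner asks for
$$\Pr[\,y=1\text{ and }\sigma\in\mathrm{lit}(x)\,]\ .$$
Let $L$ be the set of literals whose answer exceeds $\tau$, and let $X_L=\{x:\mathrm{lit}(x)\subseteq L\}$.

Every literal in $L$ occurs in some positive example, and positive examples do not conflict with the target. Hence
$$\mathrm{lit}(x^*)\subseteq L^*\ .\tag{5}$$
It follows that no view in $X_L$ conflicts with $x^*$, so that
$$A_{x,x^*}=H_{a(x),b^*}\quad\text{for all }x\in X_L\ .\tag{6}$$
For a literal outside $L$, the queried probability is at most $2\tau$. The union bound yields
$$\Pr[\,y=1\text{ and }x\notin X_L\,]\le12s\tau\ .\tag{7}$$
The final hypothesis will be $-1$ outside $X_L$, which costs at most $12s\tau$. By Lemma 4, at least one of the following cases occurs, and the learner can tell which.

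*Case 1: $|T(L)|\ge\delta s/2$.* The index of every view in $X_L$ avoids $T(L)$. Grouping the views in $X_L$ by their index therefore gives at most $K$ groups. By (6), the label is constant on each group. For each group $G$, the learner asks for $\mathbb E[y\cdot\mathbf 1_G(x)]$ and predicts the sign of the answer on $G$. This prediction is correct whenever $G$ has probability greater than $\tau$. The total error is at most $12s\tau+K\tau$.

*Case 2: $|T(L^*)|\ge\delta s/2$.* By (5), $b^*$ is one of the at most $K$ indices that avoid $T(L^*)$. For each such index $b$, let $h_b(x)=H_{a(x),b}$ on $X_L$ and $h_b(x)=-1$ elsewhere. By (6) and (7), $h_{b^*}$ has error at most $12s\tau$. The learner asks for the error of each $h_b$ and outputs one with the smallest answer. Its error is at most $12s\tau+2\tau$.

For (4), let $d=4(12s+K+2)$ and $\tau=1/d$. The learner asks at most $d$ queries, and its hypothesis has error at most $1/4$, that is, correlation at least $1/2$. ■

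## 5 Hardness of Estimating the SQ-Complexity

It remains to choose $\Gamma$. The order $M$ of the Hadamard matrix should be much larger than $s$ and $K$. At the same time $\ell$ should be $O(\log M)$, so that $N$ is polynomial in $M$.

### 5.1 Polynomial Relations

**Theorem 6** *For every integer $t\ge1$, there is a polynomial-time algorithm that maps a 3-CNF formula to an $(N\times N)$-sign-matrix $A$ and an integer $d\ge\max\{2,\log N\}$ such that:*

1. *If the formula is unsatisfiable, then $\mathrm{SQC}(A)\le d$.*
2. *If the formula is satisfiable, then $A$ contains a Hadamard matrix of order at least $d^t$.*

**Proof:** The PCP Theorem gives a formula $F$ with $s$ clauses, where $s$ may be assumed large in terms of $t$. Take the extractor with $\rho=1/(2t)$, $\eta=\delta/8$, and $k=\lceil4t\log s\rceil$. Then $2^{k'}\ge s$ and $2^{\rho k}\le2s^2$. Identify $[M]$ with $\{0,1\}^k$, read the output of the extractor as an integer, and let
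$$\Gamma(a)=\big(1+(\mathrm{Ext}(a,e)\bmod s)\big)_{e\in[\ell]}\ .$$

We claim that $\Gamma$ is a $2s^2$-disperser. A uniform string of length $k'$ is mapped to each clause with probability at least $1/(2s)$. It is therefore mapped into a set $T$ with $|T|\ge\delta s/2$ with probability at least $\delta/4>\eta$. If $a$ is uniform among the indices that avoid $T$, then $\mathrm{Ext}(a,e)$ is never mapped into $T$. So there are fewer than $2^{\rho k}$ such indices, which proves the claim.

Output $A=A(F,\Gamma)$ and $d=8s^2+48s+8$. Since $k$ and $\ell$ are $O(\log s)$, the size $N=2^k7^\ell$ is polynomial in $s$. For large $s$ we have $\log N\le d\le s^4$, and hence $M\ge s^{4t}\ge d^t$. Now apply Theorem 5 and Lemma 3. ■

**Corollary 7** *Let $\mu$ be an intermediate parameter, for instance one that characterizes SQ-learning. If $\mu$ is tractable, then P = NP. If $\mu$ is certifiable, then NP = coNP.*

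**Proof:** Let $P$ be a polynomial that witnesses both $\mathrm{SQdim}\preceq\mu$ and $\mu\preceq\mathrm{SQC}$. Put $B=P(d,3d)$, and choose $t$ such that $d^t>P(2B,3d)$ for all $d\ge2$. Apply Theorem 6, and note that $\lambda(A)=1+2\log N\le3d$.

If the formula is unsatisfiable, then $\mu(A)\le B$. If it is satisfiable, then $d^t\le\mathrm{SQdim}(A)\le P(\mu(A),3d)$, so that $\mu(A)>2B$. The algorithm for $\mu$, run on $(A,B)$, therefore accepts exactly the unsatisfiable formulas. ■

An estimate that is polynomially related to an intermediate parameter is itself intermediate. So, unless P = NP, none of the parameters listed after Lemma 2 can be approximated within a polynomial in polynomial time.

### 5.2 Margin Complexity is Essentially the Best Tractable Bound

We now let $M$ grow much faster than $s$, and we use a random disperser.

**Lemma 8** *Let $k\ge1$ and $\ell=\lceil4k/\delta\rceil$. If all entries of $\Gamma$ are independent and uniform in $[s]$, then $\Gamma$ is an $(s+4)$-disperser with probability at least $15/16$.*

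**Proof:** Fix $T$ with $|T|\ge\delta s/2$, and let $K=s+4$. Each index avoids $T$ independently with probability at most $e^{-\delta\ell/2}\le M^{-2}$. So at least $K$ indices avoid $T$ with probability at most $M^KM^{-2K}\le2^{-K}$. There are at most $2^s$ choices of $T$. ■

**Theorem 9** *There is a constant $c>0$ with the following property. For a function $d(N)$, consider the problem of distinguishing the $(N\times N)$-sign-matrices with $\mathrm{SQC}(A)\le d(N)$ from those that contain a Hadamard matrix of order at least $N^c$, for all sufficiently large $N$.*

1. *If $d(N)=o(\log N/\log\log N)$, then the problem can be solved in polynomial time.*
2. *Assume rETH, and let $r>r'\ge1$. If $d(N)=(\log N)^r$, then no bounded-error randomized algorithm solves it in time $2^{O((\log N)^{r'})}$.*

**Proof:** Let $c=1/(4+12/\delta)$.

1. By (2), a matrix of the first kind has $\mathrm{mc}(A)=N^{o(1)}$. A matrix of the second kind has $\mathrm{mc}(A)\ge N^{c/2}$. It suffices to approximate $\mathrm{mc}(A)$.

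2. Start from a formula with $s_0$ clauses, and let $F$, with $s$ clauses, be its image under the PCP Theorem. Put $k=\lceil(76s)^{1/r}\rceil$, draw $\Gamma$ as in Lemma 8, and let $A=A(F,\Gamma)$. We have
$$k\le\log N=k+\ell\log7\le k+3(4k/\delta+1)\le k/c\ .$$
If $F$ is satisfiable, then $A$ contains a Hadamard matrix of order $2^k\ge N^c$. Otherwise, with probability at least $15/16$, inequality (4) gives
$$\mathrm{SQC}(A)\le52s+24\le76s\le(\log N)^r\ .$$
Constructing $A$ and running the supposed algorithm would decide satisfiability with bounded error in time $2^{O(k^{r'})}=2^{O(s^{r'/r})}=2^{o(s_0)}$. This contradicts rETH. ■

By (2), margin complexity provides a polynomial-time computable upper bound on $d=\mathrm{SQC}(A)$ whose value is at most $2^{O(d\log(d+1))}\lambda(A)$. The following corollary shows that this exponential loss cannot be avoided.

**Corollary 10** *Assume rETH. Let $\mu$ be computable in polynomial time, with $\mu(A)\ge\mathrm{SQC}(A)$ for all $A$. For every $r>1$, there are $(N\times N)$-sign-matrices $A$ with arbitrarily large $N$ such that*
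$$\mathrm{SQC}(A)\le(\log N)^r\quad\text{and}\quad\mu(A)\ge N^{c/4}\ge2^{(c/4)\,\mathrm{SQC}(A)^{1/r}}\ .$$

**Proof:** If $A$ contains a Hadamard matrix of order at least $N^c$, then (2) gives $\mu(A)>(N^c/4)^{1/3}\ge N^{c/4}$ for large $N$. If the corollary failed, comparing $\mu(A)$ with $N^{c/4}$ would therefore contradict the second part of Theorem 9. ■

## 6 SQ-Complexity and Small Sub-matrices

Corollary 7 concerns parameters whose *small* values have short proofs. For many combinatorial dimensions it is the *large* values that have short proofs. We say that $\mu$ *has small witnesses* if there is a polynomial $P$ such that, for every $A$ and every positive integer $b\le\mu(A)$, some sub-matrix $A'$ with at most $P(b,\lambda(A))$ rows and columns satisfies $\mu(A')\ge b$. The SQ-dimension has small witnesses, by Carathéodory's theorem.

Sparse random matrices exclude all such parameters. Hambardzumyan et al. (2022) use them for a similar purpose in communication complexity. The hard distributions below are modeled on those of Feldman (2017) for lines in a finite plane.

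**Theorem 11** *For every sufficiently large integer $\Delta$ and $N=\Delta^4$, there is an $(N\times N)$-sign-matrix $A$ with $\mathrm{SQC}(A)\ge N^{1/16}/2$ such that every sub-matrix with at most $N^{1/4}$ rows and at most $N^{1/4}$ columns has margin complexity less than $8$.*

**Proof:** Each column $j$ picks rows $i_{j,1},\dots,i_{j,\Delta}$ independently and uniformly. It has entry $1$ in these rows and $-1$ elsewhere. For $g\in[-1,1]^N$ let
$$e_j(g)=\frac1\Delta\sum_{l=1}^\Delta g(i_{j,l})-\frac1N\sum_{i=1}^Ng(i)\ .$$
For fixed $g,\xi\in\{-1,1\}^N$, Hoeffding's inequality bounds the probability of $\sum_j\xi_je_j(g)>2N/\sqrt\Delta$ by $e^{-2N}$. By the union bound and convexity, with probability $1-o(1)$,
$$\sum_j|e_j(g)|\le2N/\sqrt\Delta\quad\text{for all }g\in[-1,1]^N\ .\tag{8}$$

Let $d=\mathrm{SQC}(A)$. We may assume $d\le N/(2\Delta)$, since the lower bound is clear otherwise. Let $p$ be uniform. Let $p^{(j)}$ put half of its mass uniformly on the $\Delta$ picks of column $j$, and half uniformly on the rows not picked by $j$. For every query $\phi$,
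$$\big|\mathbb E_{D_{p^{(j)},j}}\phi-\mathbb E_{W_p}\phi\big|\le\tfrac12|e_j(\phi(\cdot,1))|+\Delta/N\ .$$
Lemma 1 thus gives $d+1$ functions $g_k$ such that $\max_k|e_j(g_k)|\ge1/d$ for every $j$. With (8) we obtain $N/d\le2(d+1)N/\sqrt\Delta$, and hence $d\ge\Delta^{1/4}/2$.

Now regard the entries $1$ as the edges of a bipartite graph. For $b\le2\Delta$, the probability that some $b$ vertices span at least $2b$ edges is at most
$$\binom{2N}{b}\binom{b\Delta}{2b}\Big(\frac bN\Big)^{2b}\le\Big(\frac{e^3\Delta^2b}{2N}\Big)^b\le\Big(\frac{e^3}\Delta\Big)^b\ .$$
The sum over $b\ge1$ is $o(1)$. So we may assume that every subgraph on at most $2\Delta$ vertices has a vertex of degree at most $3$.

By removing such vertices one at a time, we write any sub-matrix $A'$ of the stated size as $2E_1+2E_2-J$. Here $J$ is the all-ones matrix, $E_1$ is a $0,1$-matrix with at most three ones per row, and $E_2$ is a $0,1$-matrix with at most three ones per column. Each of $E_1/\sqrt3$, $E_2/\sqrt3$, and $-J$ is the matrix of inner products of an arrangement. Such matrices form a convex set, so $\mathrm{mc}(A')\le4\sqrt3+1<8$. ■

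**Corollary 12** *No parameter that characterizes SQ-learning has small witnesses.*

**Proof:** For the matrices of Theorem 11, such a parameter would satisfy $\mu(A)\ge N^{\Omega(1)}$. For a small constant $\theta>0$, we would find a sub-matrix $A'$ with at most $N^{1/4}$ rows and columns and $\mu(A')\ge\lfloor N^\theta\rfloor$. But $\mathrm{SQC}(A')=O(\log N)$ by (2), so $\mu(A')$ is polylogarithmic in $N$. ■

## 7 SQ-Complexity and One-Sided Margins

We finally describe a margin problem that does characterize SQ-learning. The proof follows Feldman (2017), who combines a reference distribution with multiplicative updates. Our purpose is to isolate the step that is intractable.

A *one-sided arrangement* for $A$ consists of vectors $u_{i,y}$, for $(i,y)\in Z$, and $v_j$, for $j\in[n]$, all of norm at most $1$, such that
$$\langle u_{i,A_{i,j}},v_j\rangle\ge0\quad\text{for all }i,j\ .$$
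Correctly labeled examples must lie on the non-negative side of their hyperplane, but need no margin. The goal is to push randomly labeled examples to the negative side on average:
$$\mathrm{omc}_p(A)=\Big(\max\ \min_j\ \big(-\mathbb E_{z\sim W_p}\langle u_z,v_j\rangle\big)\Big)^{-1},\qquad\mathrm{omc}(A)=\sup_p\mathrm{omc}_p(A)\ .$$
The maximum is over all one-sided arrangements. For fixed $p$ it is a semi-definite program in the Gram matrix of the vectors.

**Theorem 13** *For every sign-matrix $A$: $\ \mathrm{omc}(A)\le5\cdot\mathrm{SQC}(A)^{1.5}$ and $\mathrm{SQC}(A)=O(\mathrm{omc}(A)^6\lambda(A)^3)$.*

**Proof:** Let $d=\mathrm{SQC}(A)$ and fix $p$. With the queries of Lemma 1, put $\Phi(z)=(\phi_k(z)-\mathbb E_{W_p}\phi_k)_{k\le d+1}$. For each $j$, the convex hull of the points $\Phi(i,A_{i,j})$ has distance at least $1/d$ from the origin. So there is a unit vector $x_j$ with $\langle\Phi(i,A_{i,j}),x_j\rangle\ge1/d$ for all $i$. The vectors
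$$u_z=\frac{(\Phi(z),-1/d)}{\sqrt{4d+5}}\ ,\qquad v_j=\frac{(x_j,1)}{\sqrt2}$$
form a one-sided arrangement. Since $\mathbb E_{W_p}\Phi=0$, we get $\mathrm{omc}_p(A)\le d\sqrt{8d+10}\le5d^{1.5}$.

For the second inequality, let $R=\mathrm{omc}(A)\ge1$. By the lemma of Johnson and Lindenstrauss (1984), there is $r=O(R^2\lambda(A))$ such that any $2m+n$ vectors in a unit ball can be mapped into the unit ball of $\mathbb R^r$ with all inner products changed by at most $1/(16R)$. Let $\tau=1/(32R\sqrt r)$, and let $D=D_{p^*,j}$ be the unknown distribution.

The learner uses tolerance $\tau$ and maintains a distribution $w$ on $Z$, initially uniform. In each phase it computes $\omega_i=\min_yw(i,y)$ and $\omega=\sum_i\omega_i$.

If $\omega\le1/8$, let $h_i$ be a label of largest $w$-weight at $i$. The error of $h$ under $w$ is $\omega$. The learner asks for the error of $h$ under $D$. If the answer is at most $\omega+2\tau$, it stops and outputs $h$, whose error is then at most $1/8+3\tau\le1/4$.

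If $\omega>1/8$, the learner takes an optimal one-sided arrangement for $p_i=\omega_i/\omega$ and sets $\rho(i,y)=\omega_i/w(i,y)\in[0,1]$. Then
$$\mathbb E_D\,\rho(z)\langle u_z,v_j\rangle\ge0\quad\text{and}\quad\mathbb E_w\,\rho(z)\langle u_z,v_j\rangle=2\omega\,\mathbb E_{W_p}\langle u_z,v_j\rangle\le-\frac1{4R}\ .$$
Let $\tilde u_z\in\mathbb R^r$ be the projected vectors. The means of $\rho(z)\tilde u_z$ under $D$ and under $w$ are at distance at least $1/(8R)$. They therefore differ by at least $4\tau$ in some coordinate. The learner queries all $r$ coordinates.

So in every phase in which it does not stop, the learner sees an answer that differs from the corresponding $w$-expectation by more than $2\tau$. After a change of sign if necessary, this query $\phi$ satisfies $\mathbb E_D\phi-\mathbb E_w\phi>\tau$. The learner replaces $w$ by $w'\propto w\,e^{\tau\phi}$. By Hoeffding's lemma,
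$$\mathrm{KL}(D\|w')-\mathrm{KL}(D\|w)=-\tau\,\mathbb E_D\phi+\ln\mathbb E_we^{\tau\phi}\le-\tau^2/2\ .$$
The divergence is non-negative and initially at most $\ln(2m)$. Hence there are at most $1+2\ln(2m)/\tau^2$ phases with at most $r$ queries each. Both the number of queries and $1/\tau$ are $O(R^6\lambda(A)^3)$. ■

**Conclusions:** For margin complexity, the duality theorem of Kallweit and Simon lets the arrangement be chosen before the adversary's distribution. One arrangement then proves that the class is learnable. Theorem 13 characterizes distribution-independent SQ-learning by a game in which the adversary moves first. Corollary 7 says that, unless NP = coNP, the answers to all of the adversary's moves cannot be replaced by one efficiently checkable object. Under rETH, an efficient upper bound must lose an exponential, and the ordinary hard margin loses little more than that.

These are worst-case statements about explicitly given matrices. They do not prevent the analysis of any particular concept class.

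**Open Problems:** The constant $c$ in Theorem 9 comes from the PCP Theorem and is small. We do not know whether it can be brought arbitrarily close to $1$. The range between $\log N/\log\log N$ and $(\log N)^{1+\varepsilon}$ in that theorem also remains open. Finally, Theorem 13 loses logarithmic factors and so says nothing about infinite classes. A characterization that does not depend on the size of the matrix would be of interest.
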